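# A SHORT PROOF OF THE REGRET BOUND FOR CLUSTERING OF BANDITS WITHOUT FEATURE DIVERSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithm `TRIBE` of Anonymous (2026) learns which users of a linear bandit have identical expected rewards and pools their data. With $C$ such groups, its regret over $T$ rounds has leading term $\widetilde{\mathcal O}(d\sqrt{CT})$, even if the arms span a proper subspace of $\mathbb R^d$. We give a short, self-contained proof of this theorem for the unchanged algorithm, with all three regret terms and no loss in the constants. The main observation is that the threshold of the edge test is an error bar for its statistic, so a single inequality determines both which edges stay and which edges go. The proof has two lemmas, and the only probabilistic result it quotes is Ville's inequality. It also lowers the failure probability from $(3+\lceil\log_2(T+1)\rceil)\delta$ to $3\delta$. For time-varying arms, a scalar recursion removes the need for matrix concentration.

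## 1 INTRODUCTION

In online clustering of bandits (Gentile et al., 2014), a learner serves many users and tries to discover which of them can share observations. Most guarantees require the features to reveal every direction of $\mathbb R^d$. Anonymous (2026), henceforth the *source paper*, removes this requirement by comparing users only on the span of the arms. Its main theorem (Theorem 2 there) bounds the regret of `TRIBE` by

$$\widetilde{\mathcal O}\Big(d\sqrt{CT}+(Nd)^pT^{1-p}+Nd\,(N\pi_{\min})^{-\frac1{1-p}}\Delta^{-\frac2{1-p}}\Big).\tag{1}$$

Here $N$ is the number of users, $\pi_{\min}$ is the smallest arrival probability, $\Delta$ is the cluster gap, and $p\in(1/2,1)$ is a tuning parameter.

The original proof passes through nine lemmas, a corollary, and a recovery theorem. It also imports the self-normalized inequality and the elliptical potential lemma. How much of this is needed? Our contributions are the following.

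- **One inequality for the edge test.** The test statistic differs from its noiseless value by at most the threshold. This replaces the separate analyses of false splits and of surviving edges (see Lemma 2).
- **One estimate for all phases.** Every edge that survives phase $s$ satisfies $N\pi_{\min}2^s\min\{1,D^2\}<1$, where $D$ is the distance between its users. No sample target, warm-up condition, or union bound over phases is needed (see Theorem 1).
- **The full theorem from first principles.** We obtain Eq. (1) with probability $1-3\delta$, proving the required facts about ridge regression along the way (see Theorem 2 and Appendix A).
- **Time-varying arms without matrix concentration.** For the extension treated in the source paper, it suffices to track one number per ordered pair of users (see Appendix B).

## 2 RELATED WORK

Recovering the clusters and then analyzing optimism inside each of them is the plan of Gentile et al. (2014). Li et al. (2025) add phases of forced exploration, and Cherkaoui et al. (2025) separate users by testing whether confidence ellipsoids intersect. The model, algorithm, and bounds studied here come from the source paper, which contains the only earlier proof known to us. We keep its division of the rounds into three classes and its accounting for each class. The main simplification is in cluster recovery.

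Our elementary tools are known. Lemma 1 combines the determinant argument and the Gaussian mixture of Abbasi-Yadkori et al. (2011). The form that absorbs the ridge bias into the mixture appears in Flynn et al. (2023) and Kirschner et al. (2025). The supermartingale for arrival counts is used by Dann et al. (2017).

The norm inequality inside Lemma 2 is the classical parallel-sum inequality (Anderson & Duffin, 1969), which also follows from Lemma 4 of the source paper. That paper applies its lemma to the two estimates. We apply the inequality to the two estimation errors, so it covers pairs from different clusters as well.

Mourtada & Rosasco (2022) avoid matrix concentration in ridge regression by using rank-one updates and exchangeability, and obtain bounds in expectation. Appendix B also uses rank-one updates, but derives a tail bound in one direction from a drift inequality.

## 3 PRELIMINARIES

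### 3.1 Notation

Let $[n]=\{1,\dots,n\}$ and $\|v\|_A^2=v^\top Av$, and let $\succeq$ be the positive-semidefinite order. The *design matrix* of a set of observations $(x,y)$ is $V=\lambda I+\sum xx^\top$, and its *ridge estimate* is $V^{-1}\sum yx$.

We use Ville's inequality (Ville, 1939): if $(Z_t)$ is a nonnegative supermartingale and $a>0$, then $\mathbb P(\exists t:Z_t\ge a)\le \mathbb E[Z_0]/a$.

### 3.2 Problem Formulation

There are fixed arms $x_1,\dots,x_K\in\mathbb R^d$ and $N$ users with unknown parameters $\theta_i^\star\in\mathbb R^d$. The users $u_1,\dots,u_T$ arrive IID, with $\mathbb P(u_t=i)=\pi_i$ and $\pi_{\min}=\min_i\pi_i>0$. In round $t$ the learner sees $u_t$, plays an arm $X_t$, and receives $y_t=X_t^\top\theta^\star_{u_t}+\epsilon_t$. Let $\mathcal F_{t-1}$ be generated by the first $t-1$ rounds and $u_t$.

**Assumption 1 (Sub-Gaussian noise).** $\mathbb E[e^{\eta\epsilon_t}\mid\mathcal F_{t-1}]\le e^{\eta^2/2}$ for all $t$ and all real $\eta$.

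**Assumption 2 (Bounded norms).** All arms and all parameters have Euclidean norm at most one.

The regret is $\mathrm{Reg}(T)=\sum_{t\le T}r_t$, where $r_t=\max_k(x_k-X_t)^\top\theta^\star_{u_t}\in[0,2]$.

Let $W$ be the span of the arms. We assume $W\ne\{0\}$, since otherwise there is no regret. Fix a basis $\mathcal B$ of $W$ consisting of $B\le d$ arms, and put $\Sigma=B^{-1}\sum_{x\in\mathcal B}xx^\top$.

**Definition 1 (Clusters and gap).** Let $\vartheta_i$ be the orthogonal projection of $\theta_i^\star$ onto $W$. The *observable clusters*, or simply *clusters*, are the $C$ classes of users with equal $\vartheta_i$. Put $D_{ij}=\|\vartheta_i-\vartheta_j\|_\Sigma$. For $C\ge2$, let $\Delta$ be the smallest $D_{ij}$ between different clusters.

Replacing $\theta_i^\star$ by $\vartheta_i$ changes no reward, and $\|\vartheta_i\|\le1$. Since $\Sigma\preceq I$ is positive definite on $W$, we have $0<\Delta\le2$.

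## 4 ALGORITHM

We recall `TRIBE`, whose inputs are $\lambda\ge1$, $\delta\in(0,1)$, and $p\in(1/2,1)$.

**Calibration.** Set

$$\Lambda=\log\frac N\delta,\qquad \gamma(n)=d\log\Big(1+\frac n{\lambda d}\Big),\qquad \beta(n)=\sqrt{2\Lambda+\gamma(n)}+\sqrt\lambda,\qquad\beta=\beta(T).$$

The phase scale is $C_0=\lceil16N\Lambda+4Nn_0\rceil$, where $n_0=B\lceil(2+2\sqrt2)^2\beta^2/B\rceil$. Since $n_0\ge\max\{16\beta^2,B\}$ and $\Lambda>0$,

$$C_0/N>32\beta^2+2B+2\Lambda.\tag{2}$$

**Phase structure.** Phase $s=0,1,\dots$ consists of $M_s=C_02^s$ exploration rounds, one graph update, and $L_s=\lceil C_02^{s/(1-p)}\rceil$ adaptive rounds. The run stops after round $T$.

**Block exploration.** In exploration rounds, each user cycles through $\mathcal B$, resuming where that user last stopped. Only completed cycles enter the test. Let $n_i$, $V_i$, and $\widehat\theta_i$ be the current number of observations, design matrix, and ridge estimate of the completed cycles of user $i$. By construction, $V_i=\lambda I+n_i\Sigma$.

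**Harmonic-mean separation.** The graph on the users starts complete. An update permanently deletes the edge $(i,j)$ if $\|\widehat\theta_i-\widehat\theta_j\|_{H_{ij}}>R_{ij}$, where

$$H_{ij}=(V_i^{-1}+V_j^{-1})^{-1},\qquad R_{ij}=\sqrt{\beta(n_i)^2+\beta(n_j)^2}.$$

**Adaptive selection.** The *neighborhood* of a user consists of that user and all adjacent users. In an adaptive round, the learner forms the design matrix $V$ and ridge estimate $\widehat\theta$ of all past observations from the neighborhood of $u_t$. It plays an arm maximizing the score $x^\top\widehat\theta+\beta\|x\|_{V^{-1}}$. Ties are broken by a fixed rule, so $X_t$ is $\mathcal F_{t-1}$-measurable in every round.

## 5 MAIN RESULTS

### 5.1 Regret Analysis

Put $\kappa=1/(N\pi_{\min}\min\{1,\Delta^2\})$ if $C\ge2$, and $\kappa=0$ if $C=1$.

**Theorem 1 (Cluster recovery).** *In the setting of Section 3.2, there is an event $\mathcal E$ of probability at least $1-3\delta$ on which the following hold for every phase $s$ whose graph update is executed.*

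*(i) No edge within a cluster is deleted.*

*(ii) Every edge $(i,j)$ that survives the update satisfies $N\pi_{\min}2^s\min\{1,D_{ij}^2\}<1$.*

*In particular, if $2^s\ge\kappa$, the neighborhoods after the update are exactly the clusters.*

The proof is in Appendix A.1.

**Theorem 2 (Regret of `TRIBE`).** *On the same event $\mathcal E$,*

$$\mathrm{Reg}(T)\le2\beta\sqrt{2CT\gamma(T)}+8C_0^pT^{1-p}+8C_0\kappa^{\frac1{1-p}}.\tag{3}$$

The proof is in Appendix A.2. Substituting $\kappa\le4/(N\pi_{\min}\Delta^2)$ gives exactly the explicit bound of the source paper, its Eq. (13). For fixed $\lambda$ and $p$ we have $\beta^2=\widetilde{\mathcal O}(d)$ and $C_0=\widetilde{\mathcal O}(Nd)$. Thus Eq. (1) follows, without its last term when $C=1$.

### 5.2 Comparison with the Original Proof

**Strength.** Theorem 1 contains the recovery theorem of the source paper. If $N\pi_{\min}2^s\ge1$, part (ii) gives the precision $D_{ij}<(N\pi_{\min}2^s)^{-1/2}$. If this precision is also below $\Delta$, then $2^s\ge\kappa$ and recovery is exact.

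The original failure probabilities are $(J_T+1)\delta$ for recovery and $(J_T+2)\delta$ for regret, where $J_T=1+\lceil\log_2(T+1)\rceil\ge2$. Both are at least $3\delta$. Moreover, our proof of Theorems 1 and 2 uses the arrival model only through $\mathbb P(u_t=i\mid u_1,\dots,u_{t-1})\ge\pi_{\min}$, so it allows dependent arrivals.

**Simplicity.** The table shows what replaces each part of the original argument.

| Task | Source paper | This paper |
|---|---|---|
| Keeping correct edges | Matrix minimization identity and ellipsoid intersection (Lemmas 2 and 4, Corollary 1) | Lemma 2, by Cauchy–Schwarz |
| Removing wrong edges | A second argument, by order reversal of matrix inverses (Lemma 7) | The same lemma and a scalar eigenvalue bound |
| Arrivals | Phase count, binomial tails, sample targets, and a union over phases (Lemma 8) | One supermartingale per user |
| Estimation | Lemmas 6 and 10 and two imported results | Lemma 1, proved in full |

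## 6 CONCLUSION

Cluster recovery in `TRIBE` follows from two facts: the test statistic is accurate to within its threshold, and every user receives a proportional share of the exploration rounds. Together with the usual optimism argument, these facts give the full regret bound with a smaller failure probability.

## A MISSING PROOFS

### A.1 Proof of Theorem 1

**Lemma 1 (Ridge regression on selected rounds).** *Fix a cluster with projected parameter $\vartheta$. Let $\chi_t\in\{0,1\}$ be $\mathcal F_{t-1}$-measurable and vanish unless $u_t$ is in that cluster. Let $G_t$ and $\widetilde\theta_t$ be the design matrix and ridge estimate of the $m_t$ rounds $\tau\le t$ with $\chi_\tau=1$. Then:*

*(a) $\sum_{t\le T}\chi_t\|X_t\|^2_{G_{t-1}^{-1}}\le2\gamma(T)$.*

*(b) With probability at least $1-e^{-\Lambda}$, $\ \|\widetilde\theta_t-\vartheta\|_{G_t}\le\beta(m_t)$ for all $0\le t\le T$.*

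*Proof of Lemma 1.* Write $z_t=\chi_tX_t$. The rank-one determinant formula and the AM–GM inequality for eigenvalues, with $\operatorname{tr}G_t\le\lambda d+m_t$, give

$$\sum_{\tau\le t}\log\big(1+\|z_\tau\|^2_{G_{\tau-1}^{-1}}\big)=\log\det(G_t/\lambda)\le\gamma(m_t).\tag{4}$$

Each squared norm here is at most $1/\lambda\le1$, and $a\le2\log(1+a)$ on $[0,1]$. This proves (a).

For (b), put $S_t=G_t(\widetilde\theta_t-\vartheta)=\sum_{\tau\le t}\epsilon_\tau z_\tau-\lambda\vartheta$. For fixed $v$, round $t$ multiplies the process $\exp(v^\top S_t-\frac12\|v\|^2_{G_t})$ by $\exp(\epsilon_tv^\top z_t-\frac12(v^\top z_t)^2)$. By Assumption 1 the process is a supermartingale. By Tonelli's theorem, so is its integral

$$Z_t=\Big(\frac\lambda{2\pi}\Big)^{d/2}\int_{\mathbb R^d}e^{v^\top S_t-\frac12\|v\|^2_{G_t}}\,dv=\frac{\exp\big(\frac12\|\widetilde\theta_t-\vartheta\|^2_{G_t}\big)}{\sqrt{\det(G_t/\lambda)}}.$$

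Since $Z_0\le e^{\lambda/2}$, Ville's inequality gives $Z_t\le e^{\lambda/2+\Lambda}$ for all $t$, with probability at least $1-e^{-\Lambda}$. By Eq. (4), this implies $\|\widetilde\theta_t-\vartheta\|^2_{G_t}\le\lambda+2\Lambda+\gamma(m_t)\le\beta(m_t)^2$. □

**The event $\mathcal E$.** Let $E(t)$ count the exploration rounds up to time $t$, and let $E_i(t)$ count those that serve user $i$. Define $\mathcal E$ by three conditions.

- **(E1)** For each user, the bound in Lemma 1(b) holds for that user's exploration rounds.
- **(E2)** For each cluster, the bound in Lemma 1(b) holds for all rounds serving that cluster.
- **(E3)** $E_i(t)\ge\frac12\pi_{\min}E(t)-\Lambda$ for all $i$ and $t\le T$.

Given the earlier arrivals, $e^{-\mathbf 1\{u_t=i\}}$ has mean at most $1-(1-e^{-1})\pi_{\min}\le e^{-\pi_{\min}/2}$. The schedule is deterministic, so $\exp(\frac12\pi_{\min}E(t)-E_i(t))$ is a supermartingale for the arrival filtration, starting at $1$. By Ville's inequality, (E3) fails for a given user with probability at most $e^{-\Lambda}$. Hence $\mathbb P(\mathcal E^c)\le(2N+C)e^{-\Lambda}\le3\delta$.

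**Lemma 2 (The threshold is an error bar).** *Under (E1), at every graph update and for every pair $i,j$,*

$$\Big|\,\|\widehat\theta_i-\widehat\theta_j\|_{H_{ij}}-\|\vartheta_i-\vartheta_j\|_{H_{ij}}\Big|\le R_{ij}.$$

*Proof of Lemma 2.* Write $H=H_{ij}$ and $e_i=\widehat\theta_i-\vartheta_i$. Apply (E1) at the time user $i$ last completed a cycle, or at time $0$ if there is none. This gives $\|e_i\|_{V_i}\le\beta(n_i)$, and likewise for $j$. With $g=e_i-e_j$ and $x=Hg$, two uses of Cauchy–Schwarz give

$$\|g\|_H^2=x^\top e_i-x^\top e_j\le\beta(n_i)\|x\|_{V_i^{-1}}+\beta(n_j)\|x\|_{V_j^{-1}}\le R_{ij}\|x\|_{H^{-1}}=R_{ij}\|g\|_H.$$

Thus $\|g\|_H\le R_{ij}$, and the triangle inequality finishes the proof. □

*Proof of Theorem 1.* Work on $\mathcal E$. If $\vartheta_i=\vartheta_j$, Lemma 2 says that the statistic is at most $R_{ij}$. This proves (i).

Suppose $(i,j)$ survives the update of phase $s$, and label the users so that $n_i\le n_j$. An eigenvector of $\Sigma$ with eigenvalue $\sigma$ is an eigenvector of $H_{ij}$ with eigenvalue

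$$\Big(\frac1{\lambda+n_i\sigma}+\frac1{\lambda+n_j\sigma}\Big)^{-1}\ge\frac{n_i\sigma}2.$$

The statistic of a surviving edge is at most $R_{ij}$, so Lemma 2 gives

$$n_iD_{ij}^2\le2\|\vartheta_i-\vartheta_j\|_{H_{ij}}^2\le8R_{ij}^2\le16\beta^2.$$

At this update, $E(t)\ge M_s$ and $E_i(t)\le n_i+B$. Hence (E3) gives $\pi_{\min}M_s\le2n_i+2B+2\Lambda$. Multiplying by $\min\{1,D_{ij}^2\}$ and using Eq. (2),

$$\pi_{\min}C_02^s\min\{1,D_{ij}^2\}\le32\beta^2+2B+2\Lambda<C_0/N.$$

This proves (ii). An edge between different clusters has $D_{ij}\ge\Delta$, so it can survive only if $2^s<\kappa$. □

### A.2 Proof of Theorem 2

Work on $\mathcal E$. We use that a finite geometric sum with ratio at least $2$ is at most twice its last term.

**Adaptive rounds with $2^s\ge\kappa$.** By Theorem 1, the learner pools exactly the cluster of $u_t$. Let $G_{t-1}$ be the design matrix of that cluster. By (E2) and Cauchy–Schwarz, the score of each arm $x$ exceeds its mean reward by an amount in $[0,2\beta\|x\|_{G_{t-1}^{-1}}]$. Since $X_t$ has the largest score, $r_t\le2\beta\|X_t\|_{G_{t-1}^{-1}}$.

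Lemma 1(a), summed over the clusters, gives $\sum r_t^2\le8\beta^2C\gamma(T)$ over these rounds. By Cauchy–Schwarz, their total regret is at most $2\beta\sqrt{2CT\gamma(T)}$.

**Adaptive rounds with $2^s<\kappa$.** Their number is at most

$$\sum_{s:\,2^s<\kappa}2C_02^{s/(1-p)}\le4C_0\kappa^{1/(1-p)}.$$

**Exploration rounds.** If $T<C_0$, their number is at most $T\le C_0^pT^{1-p}$. Otherwise, every phase $s$ that starts satisfies $2^s\le2(T/C_0)^{1-p}$. This is clear for $s=0$, and follows from $L_{s-1}\le T$ for $s\ge1$. Summing $M_s=C_02^s$ gives at most $4C_0^pT^{1-p}$ rounds.

Each round in the last two classes costs at most $2$, which proves Eq. (3). □

## B EXTENSION TO TIME-VARYING CONTEXTS

This appendix reproves Theorem 3 of the source paper, whose original proof uses the matrix Chernoff inequality. It is not needed for Theorems 1 and 2.

### B.1 Problem Formulation and Algorithm

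Each round now offers $K$ arms drawn IID from a distribution $\mathcal P$ on the unit ball, independently of $u_t$ and the past. Regret is measured against the best offered arm. The field $\mathcal F_{t-1}$ is generated by $(u_\tau,X_\tau,y_\tau)_{\tau<t}$, $u_t$, and $X_t$.

Use Definition 1 with $\Sigma=\mathbb E_{x\sim\mathcal P}[xx^\top]$ and $W=\operatorname{range}\Sigma$. All arms lie in $W$ almost surely, since $\mathbb E[(v^\top x)^2]=0$ for $v\perp W$.

The algorithm explores by playing a uniformly random offered arm, and each exploration observation enters $n_i$, $V_i$, and $\widehat\theta_i$ immediately. It uses

$$\lambda=1,\qquad\Lambda=\log\frac{4N}\delta,\qquad\ell=\Big\lceil\log\frac{4Nd(T+1)}\delta\Big\rceil,\qquad C_0=\big\lceil32(2+\sqrt2)^2N\beta^2\ell\big\rceil.$$

Everything else is as in Section 4. The source paper stores the statistics in an orthonormal basis of the span of the arms seen so far. That subspace contains the current arms and all estimates, and is invariant under every design matrix. The scores and tests therefore equal those computed in $\mathbb R^d$.

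### B.2 Regret Analysis

**Lemma 3 (Coverage in one direction).** *Let $0\preceq\Sigma\preceq I$ and $q>0$. Let $z_1,z_2,\dots$ be IID vectors in the unit ball with $\mathbb E[z_1z_1^\top]\succeq q\Sigma$, and put $G_m=I+\sum_{k\le m}z_kz_k^\top$. Fix $w$ with $\|w\|_\Sigma=1$, and put $\phi_m=\|\Sigma w\|^2_{G_m^{-1}}$. Then, for every $\eta>0$,*

$$\mathbb P(\phi_m>\eta)\le\eta^{-1}e^{-q\eta m/2}.$$

*Proof of Lemma 3.* Let $v=G_{m-1}^{-1}\Sigma w$. The Sherman–Morrison formula gives

$$\phi_{m-1}-\phi_m=\frac{(z_m^\top v)^2}{1+\|z_m\|^2_{G_{m-1}^{-1}}}\ge\frac{(z_m^\top v)^2}2.$$

Also $\phi_{m-1}=w^\top\Sigma v\le\|v\|_\Sigma$. Hence

$$\mathbb E[\phi_m\mid z_1,\dots,z_{m-1}]\le\phi_{m-1}(1-q\phi_{m-1}/2).$$

Since $\phi_m>\eta$ implies $\phi_{m-1}>\eta$, we obtain

$$\mathbb E\big[\phi_m\mathbf 1\{\phi_m>\eta\}\big]\le e^{-q\eta/2}\,\mathbb E\big[\phi_{m-1}\mathbf 1\{\phi_{m-1}>\eta\}\big].$$

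Iterating from $\phi_0\le1$ gives $\eta\,\mathbb P(\phi_m>\eta)\le e^{-q\eta m/2}$. □

**Theorem 3 (Regret with time-varying arms).** *In the setting of Appendix B.1, Eq. (3) holds with probability at least $1-\delta$, where now $\kappa=1/(N\pi_{\min}\Delta^2)$ if $C\ge2$, and $\kappa=0$ if $C=1$.*

*Proof of Theorem 3.* Lemmas 1 and 2 remain valid, with each exploration observation regarded as a completed cycle. Conditions (E1) and (E2) fail with total probability at most $2Ne^{-\Lambda}=\delta/2$. When they hold, Lemma 2 shows that no edge within a cluster is deleted, and that every surviving edge has $\|\vartheta_i-\vartheta_j\|^2_{H_{ij}}\le8\beta^2$.

Fix users $i,j$ in different clusters, and put $w=(\vartheta_i-\vartheta_j)/D_{ij}$. Consider the update of a phase $s$, preceded by a deterministic number $m\in[M_s,T]$ of exploration rounds. Over these rounds, the vectors $\mathbf 1\{u_t=i\}X_t$ are IID with second moment $\pi_i\Sigma$. Lemma 3, with $q=\pi_{\min}$ and $\eta=4\ell/(\pi_{\min}m)$, gives

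$$\|\Sigma w\|^2_{V_i^{-1}}\le\frac{4\ell}{\pi_{\min}M_s}$$

except with probability at most $Te^{-2\ell}$. A union bound over ordered pairs and updates costs at most $N^2T^2e^{-2\ell}\le\delta^2/16$.

Thus, with probability at least $1-\delta$, every edge between different clusters that survives phase $s$ satisfies

$$D_{ij}^2=\big((\Sigma w)^\top(\vartheta_i-\vartheta_j)\big)^2\le\|\Sigma w\|^2_{V_i^{-1}+V_j^{-1}}\|\vartheta_i-\vartheta_j\|^2_{H_{ij}}\le\frac{64\beta^2\ell}{\pi_{\min}C_02^s}<\frac1{N\pi_{\min}2^s}.$$

The neighborhoods therefore equal the clusters whenever $2^s\ge\kappa$. Appendix A.2 uses only this fact, (E2), Lemma 1(a), and the phase lengths, so it yields Eq. (3). □
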